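# A LOOK-AHEAD EXTRAGRADIENT METHOD OF NEARLY OPTIMAL COMPLEXITY FOR QUASIMONOTONE VARIATIONAL INEQUALITIES WITH OPERATORS BOUNDED AWAY FROM ZERO

Claude

*Autonomous unpublished manuscript*

We consider a solvable variational inequality in a real Hilbert space. Its operator $F$ is quasimonotone and $L$-Lipschitz on the whole space, and bounded away from zero on bounded parts of the feasible set. Let $\kappa=2+LD/m$, where $D$ is the initial distance to the solutions and $m$ bounds $\|F\|$ from below at the feasible points within distance $4D$ of the start. We construct a strongly convergent extragradient method which, given $L/m$, reaches relative residual $\varepsilon$ after $O(\kappa^2+\kappa\varepsilon^{-1}\log^2\kappa)$ evaluations of $F$. It projects onto intersections of the feasible set with a ball or with two half-spaces. For $\kappa\ge6$ and $\varepsilon<1/4$, every deterministic method in infinite dimensions needs $\Omega(\kappa^2/\log^2\kappa+\kappa\varepsilon^{-1})$ evaluations in the worst case. Thus, up to logarithms of $\kappa$, the loss of monotonicity costs an additive term independent of the accuracy.

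Keywords: Extragradient method; quasimonotone mapping; variational inequality; oracle complexity; strong convergence.

MSC2020: 47J20, 47J25, 65K15, 90C60.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F\colon H\to H$ be continuous. We study the variational inequality

$$\text{find } x^*\in C \text{ with } \langle Fx^*,y-x^*\rangle\ge0\quad\text{for all } y\in C,\tag{1}$$

together with its dual problem

$$\text{find } x^*\in C \text{ with } \langle Fy,y-x^*\rangle\ge0\quad\text{for all } y\in C.\tag{2}$$

Their solution sets are $S$ and $S_D$. The second is closed, convex and contained in the first.

Pitea, Long, Thang and Nghia [18] added two inertial terms to Korpelevich's extragradient method [8]:

$$\begin{cases}t_n=y_n+\theta(y_n-y_{n-1})+\beta(y_{n-1}-y_{n-2}),\\ u_n=P_C(t_n-\tau_nFt_n),\\ y_{n+1}=P_C(t_n-\tau_nFu_n),\end{cases}\tag{3}$$

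with self-adaptive steps $\tau_n$. They assume that $S_D\ne\emptyset$, that $F$ is Lipschitz and quasimonotone on $H$, and that on $C$ it is sequentially weakly continuous and has no zero. Their Theorem 3.1 gives weak convergence, without a rate, for certain small $\theta\ge0\ge\beta$. Related weak convergence theorems appear in [11, 17]. Strong convergence is obtained in [15] by viscosity terms, and in [20], with rates, under a growth condition on the iterates.

We ask how many evaluations of $F$ are needed under the hypotheses of [18]. Problem (1) depends only on the direction of $F$, so we measure accuracy by the *relative residual*

$$r(y)=\frac{\operatorname{dist}(0,Fy+N_C(y))}{\|Fy\|},\qquad y\in C,\tag{4}$$

where $N_C$ is the normal cone. It vanishes exactly on $S$, and $\|y-P_C(y-Fy)\|\le\|Fy\|\,r(y)$.

Let $\kappa$ be as in the abstract. To our knowledge, the best published dimension-free estimate in this setting is the extragradient bound (see [5]), which gives $r\le\varepsilon$ after $O(\kappa^2\varepsilon^{-2})$ evaluations. The ellipsoid method of [1] has a cost depending on the dimension. Anchored methods [3, 4, 9, 21] attain the order $\varepsilon^{-1}$, but assume monotonicity or comonotonicity.

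We replace weak continuity and the absence of zeros by one of their consequences, Condition 3.3. For a new method we then prove strong convergence and the bound

$$O\Big(\kappa^2+\frac{\kappa}{\varepsilon}\log^2\kappa\Big).\tag{5}$$

The method takes a guess of $L/m$. Any guess gives convergence, and an underestimate adds only a logarithmic term to (5). We also prove that, for deterministic methods in infinite dimensions, (5) is optimal jointly in $\kappa\ge6$ and $\varepsilon<1/4$, up to the factor $\log^2\kappa$. The scheme (3) can need order $\varepsilon^{-2}$ iterations, so a change of method is unavoidable. The price is that we project onto intersections of $C$ with a ball or with two half-spaces.

The main device is to run the extragradient method on the intersection of $C$ with a ball, evaluating $F$ at the look-ahead points $u-hFu/\|Fu\|$, which may lie outside $C$. Quasimonotonicity then gives each step a gain proportional to $h$, however far the iterate is from its target.

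Several ingredients are borrowed:

- Normalized steps and margins come from quasiconvex minimization [14], and the use of curved sets with nonvanishing gradients from [10].
- Our local phase is a variant of the fast extragradient method [4, 9], with a heavier anchor as in [3].
- Lemma 3.3 is a quantitative, constrained form of the Jacobian condition in [6].
- The outer projection is Haugazeau's, as used in [19].

Sect. 2 collects notation and standard facts. Sect. 3 contains the method, its analysis and the lower bounds. Sect. 4 concludes.

## 2. Preliminaries

We write $B[x,R]$ for a closed ball. For a nonempty closed convex set $K$, we denote by $P_K$ the metric projection and by $N_K(y)=\{w:\langle w,q-y\rangle\le0\ \forall q\in K\}$ the normal cone at $y\in K$. Thus $y=P_Kq$ exactly when $q-y\in N_K(y)$. Constants in $O(\cdot)$ are absolute.

**Definition 2.1.** The operator $F$ is *quasimonotone* on $H$ if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in H$.

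Throughout, $Ay=Fy/\|Fy\|$ if $Fy\ne0$, and $Ay=0$ otherwise. We often use that

$$\langle Ay,q-y\rangle\ge\langle w,q-y\rangle\qquad(y,q\in K,\ w\in Ay+N_K(y)).\tag{6}$$

The next lemma is well known.

**Lemma 2.1.** *Let $F$ be continuous and quasimonotone on $H$.*

(i) *If $Fx\neq0$ and $\langle Fx,y-x\rangle\ge0$, then $\langle Fy,y-x\rangle\ge0$. The same holds for $A$.*

(ii) *If $K$ is nonempty, bounded, closed, convex and contains no zero of $F$, then some $z\in K$ satisfies $\langle Ay,y-z\rangle\ge0$ for all $y\in K$.*

*Proof.* For (i), apply quasimonotonicity to $x$ and $y+tFx$, and let $t\downarrow0$.

For (ii), the variational inequality has a solution on the convex hull of any finite subset of $K$ [7, Chapter I]. By (i), the weakly compact sets $\{z\in K:\langle Ay,y-z\rangle\ge0\}$, $y\in K$, therefore have the finite intersection property. □

**Lemma 2.2** ([8, 12])**.** *Let $K$ be closed and convex, $G\colon K\to H$ be $(1/\tau)$-Lipschitz and $p\in K$. Put $u=P_K(p-\tau Gp)$ and $p^+=P_K(p-\tau Gu)$. Then*

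$$\|p^+-y\|^2\le\|p-y\|^2-2\tau\langle Gu,u-y\rangle\quad\text{for all }y\in K.$$

## 3. The Main Results

We work under the following conditions.

**Condition 3.1.** $S_D\ne\emptyset$.

**Condition 3.2.** *$F$ is $L$-Lipschitz continuous on $H$.*

**Condition 3.3.** *$\|F\|$ has a positive lower bound on each bounded subset of $C$.*

**Condition 3.4.** *$F$ is quasimonotone on $H$.*

By Lemma 2.1(i), they give $S=S_D$. The hypotheses of [18, Theorem 3.1] imply Condition 3.3: if $y_n\in C$ is bounded and $Fy_n\to0$, then weak continuity makes every weak cluster point a zero of $F$ in $C$.

Fix for the moment a center $x\in C$, an accuracy $\varepsilon\in(0,1]$ and a number $\ell>0$. For $R>0$ put

$$\delta=\frac1{128\ell},\qquad d_R=\min\{R/4,\delta\},\qquad K_R=C\cap B[x,R].$$

Since $x\in C$ is interior to the ball, the sum rule for normal cones [2] applies. Hence, for $y\in K_R$, every $w\in Ay+N_{K_R}(y)$ has the form

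$$w=v+\lambda(y-x),\quad v\in Ay+N_C(y),\quad\lambda\ge0,\quad\lambda(R-\|y-x\|)=0.\tag{7}$$

We call $(y,v)$ an *$R$-pair* if $y\in K_R$ and (7) holds with $\|w\|\le\varepsilon d_R/(2R)$. The pair is *final* if $\|v\|\le\varepsilon$, in which case $r(y)\le\varepsilon$. Otherwise it is a *witness for $R$*, and we attach to it the half-space

$$Q(y,v)=\{q\in H:\langle v,q-y\rangle\le0\}.$$

The first algorithm tries to produce an $R$-pair.

**Algorithm 3.1** (a trial)**.** *Given $0\le a<R$ and $p\in C\cap B[x,a]$, put $K=K_R$, $d=d_R$ and $\Delta=\sqrt{R^2-a^2}+4d$.*

**Step 1** (look-ahead phase)**.** *While $\Delta>16d$, make the following pass. Set*

$$h=\min\Big\{d,\frac{\varepsilon\Delta^2}{128R}\Big\},\qquad Gq=A(q-hAq),$$

*repeat $\lceil\Delta^2/(dh)\rceil$ times the update*

$$u=P_K(p-dGp),\qquad p:=P_K(p-dGu),\tag{8}$$

*and then halve $\Delta$.*

**Step 2** (anchored phase)**.** *Put $z_0=p$, $w_0=0$ and $J=\lceil2R/(\varepsilon\delta)\rceil$. For $0\le j<J$ compute*

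$$\begin{aligned}u_j&=z_j-\frac{jw_j/\ell+4(z_j-p)}{j+1},&q_j&=\frac{jz_j+4p-(j+1)Au_j/\ell}{j+4},\\ z_{j+1}&=P_Kq_j,&w_{j+1}&=Az_{j+1}+\frac{(j+4)\ell}{j+1}(q_j-z_{j+1}).\end{aligned}\tag{9}$$

**Step 3.** *If $\|w_J\|\le\varepsilon d/(2R)$, decompose $w_J$ as in (7) and return the $R$-pair $(z_J,v)$. Otherwise the trial fails.*

Note that $w_j\in Az_j+N_K(z_j)$ for $j\ge1$. The main algorithm searches for a radius that yields a final pair.

**Algorithm 3.2.** *Choose $x_0\in C$ and $\ell_0>0$. Set $\ell=\ell_0$ and $k=0$.*

**Step 1** (start of a search)**.** *Put $x=p=x_k$, $\varepsilon=2^{-k}$, $a=0$, $b=\infty$ and $Q=H$.*

**Step 2.** *Run Algorithm 3.1 from $a$ and a copy of $p$, with*

$$R=\begin{cases}\max\{\varepsilon\delta,2a\}&\text{if } b=\infty,\\ \sqrt{(a^2+b^2)/2}&\text{if } b<\infty\text{ and } b^2-a^2>(12d_b)^2,\\ b&\text{otherwise (the closing trial).}\end{cases}$$

*Apply the first rule that fits.*

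- *If a final pair $(y,v)$ is returned, go to Step 3.*
- *If the trial was the closing one, double $\ell$ and go to Step 1.*
- *If a witness $(y,v)$ is returned, put $a=R$, $p=y$, $Q=Q(y,v)$ and repeat Step 2.*
- *If the trial fails, put $b=R$ and repeat Step 2.*

**Step 3.** *Put $y_k=y$, $W_k=\{q:\langle x_k-x_0,q-x_k\rangle\ge0\}$ and*

$$x_{k+1}=P_{C\cap Q\cap W_k}x_0.$$

*Set $k:=k+1$ and go to Step 1.*

The sum rule also gives $P_{K_R}q=P_C(x+t(q-x))$ for some $t\in(0,1]$. So the projections in a trial reduce to $P_C$ and a scalar equation.

In Lemmas 3.1–3.5, Conditions 3.1–3.4 are in force, and $\bar z(R)$ denotes a point given by Lemma 2.1(ii) for $K_R$. We call $\ell$ *admissible for $R$* if, on the set of points within distance $1/(2\ell)$ of $K_R$, the operator $F$ has no zero and $A$ is $\ell$-Lipschitz.

**Lemma 3.1.** *Let $(y,v)$ be a witness for $R$, and let $d=d_R$. Then:*

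(i) *$S\subset Q(y,v)$ and $2R\le3\operatorname{dist}(x,Q(y,v))$;*

(ii) *$\|\bar z(R')-y\|\le\sqrt{R'^2-R^2}+2d$ for all $R'\ge R$;*

(iii) *$\langle Ay,q-y\rangle\ge\frac{\varepsilon}{8R}\|q-y\|^2$ for all $q\in K_R$ with $\|q-y\|\ge4d$.*

*Proof.* In (7) we have $\|v\|>\varepsilon$ and $\|w\|\le\varepsilon/8$. Hence $\lambda\ge\varepsilon/(2R)$, $\|y-x\|=R$ and $\|w\|\le\lambda d$. For every $q\in H$ it follows that

$$\langle v,q-y\rangle\ge\frac\lambda2\Big(\|q-y\|^2-2d\|q-y\|+R^2-\|q-x\|^2\Big).\tag{10}$$

Together with (6), this gives (iii). For $q\in Q(y,v)$, (10) gives

$$(\|q-y\|-d)^2\le\|q-x\|^2-R^2+d^2.\tag{11}$$

In particular $\|q-x\|^2\ge\frac{15}{16}R^2$. By (6), $Q(y,v)$ contains $S_D$ and $\bar z(R')$. This proves (i), and (11) with $q=\bar z(R')$ proves (ii). □

The next lemma is the central one. It needs only the existence of a witness, which the algorithm does not know.

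**Lemma 3.2.** *Let $\ell$ be admissible for $R$, and let $(y,v)$ be a witness for $R$. If $\|p-y\|\le\Delta$ at the start of the look-ahead phase, then $\|p-y\|\le16d$ at its end.*

*Proof.* It suffices to show that a pass starting with $\|p-y\|\le\Delta$, where $\Delta>16d$, ends with $\|p-y\|\le\Delta/2$.

Since $\ell h\le1/128$, the operator $G$ has unit values on $K$ and is Lipschitz there with constant $2\ell\le1/d$. Moreover $\langle Gu,Au\rangle\ge1-\ell h\ge1/2$. Consider one update $p\mapsto p^+$ in (8).

Suppose that $\|u-y\|\ge\Delta/4$. Lemma 3.1(iii) gives $\langle Ay,u-y\rangle\ge h$, and so $\langle Ay,u-hAu-y\rangle\ge0$. Lemma 2.1(i) yields $\langle Gu,u-hAu-y\rangle\ge0$, that is,

$$\langle Gu,u-y\rangle\ge h\langle Gu,Au\rangle\ge h/2.$$

By Lemma 2.2, $\|p^+-y\|^2\le\|p-y\|^2-dh$.

Suppose instead that $\|u-y\|<\Delta/4$. Then $\|p^+-u\|\le d\|Gp-Gu\|\le2d$, so $\|p^+-y\|\le\Delta/2$.

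In both cases

$$\|p^+-y\|^2\le\max\{\|p-y\|^2-dh,\ \Delta^2/4\}.$$

Iterating this $\lceil\Delta^2/(dh)\rceil$ times proves the claim. □

**Lemma 3.3.** *Let $\ell$ be admissible for $R$, and let $y,y'\in K=K_R$ satisfy $\|y'-y\|\le1/(2\ell)$. If $w\in Ay+N_K(y)$ and $w'\in Ay'+N_K(y')$, then*

$$\langle w'-w,y'-y\rangle\ge-2\ell\|w\|\,\|y'-y\|^2.$$

*Proof.* Put $s=y'-y$, $t=\langle Ay,s\rangle$ and $\hat y=y'-tAy$. Then $\langle Ay,\hat y-y\rangle=0$ and $\|\hat y-y\|\le\|s\|$. By Lemma 2.1(i), $\langle A\hat y-Ay,\hat y-y\rangle\ge0$. Therefore

$$\langle Ay'-Ay,s\rangle\ge t\langle Ay'-Ay,Ay\rangle+\langle Ay'-A\hat y,\hat y-y\rangle\ge-2\ell|t|\,\|s\|.$$

The numbers $\gamma=\langle Ay-w,s\rangle$ and $\langle w'-Ay',s\rangle$ are nonnegative, and $|t|\le\gamma+\|w\|\|s\|$. Consequently

$$\langle w'-w,s\rangle\ge\gamma-2\ell\|s\|(\gamma+\|w\|\|s\|)\ge-2\ell\|w\|\|s\|^2.\qquad\square$$

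**Lemma 3.4.** *Let $\ell$ be admissible for $R$. If $\|p-\bar z(R)\|\le18d$ at the start of the anchored phase, then the trial does not fail.*

*Proof.* Translate so that $p=0$, and put

$$g_j=w_j/\ell,\qquad e_j=jg_j+4z_j,\qquad E_j=\|e_j\|^2-4\|z_j\|^2.$$

With $s=z_{j+1}-z_j$, the formulas (9) give

$$e_{j+1}+js=\frac{j+1}{\ell}(Az_{j+1}-Au_j),\qquad e_j+(j+1)s=(j+1)(z_{j+1}-u_j).$$

If $\|u_j-z_j\|\le1/(2\ell)$, admissibility implies $\|e_{j+1}+js\|^2\le\|e_j+(j+1)s\|^2$. We expand this using

$$(j+1)e_j-je_{j+1}=-j(j+1)(g_{j+1}-g_j)+2(z_j+z_{j+1})-2(2j+1)s,$$

and obtain

$$E_{j+1}-E_j\le-2j(j+1)\langle g_{j+1}-g_j,s\rangle-3(2j+1)\|s\|^2.\tag{12}$$

We show by induction that $E_j\le0$. Since $u_0=z_0$ and $E_0=0$, (12) gives $E_1\le0$.

Let $j\ge1$ and $E_j\le0$, and put $\nu=\|z_j\|$. Then $\|e_j\|\le2\nu$ and $j\|g_j\|\le6\nu$. By (6), $\langle g_j,z_j-\bar z(R)\rangle\ge0$. Expanding $E_j\le0$, we get

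$$12\nu^2\le-8j\langle g_j,z_j\rangle-j^2\|g_j\|^2\le8j\|g_j\|\|\bar z(R)\|-j^2\|g_j\|^2\le16\|\bar z(R)\|^2.$$

Hence

$$\nu\le21d\le\frac1{6\ell},\qquad j\|w_j\|\le126\,\ell d\le\frac d\delta\le1.\tag{13}$$

In particular $\|u_j-z_j\|=\|e_j\|/(j+1)\le\nu$, so (12) is valid.

Next, $z_j=P_K\big(z_j+\frac{j+1}{(j+4)\ell}(w_j-Az_j)\big)$. As $P_K$ is nonexpansive,

$$\|s\|\le\frac{\|e_j+g_j+(j+1)(Au_j-Az_j)/\ell\|}{j+4}\le\frac{2\|e_j\|+\|g_j\|}{5}\le2\nu\le\frac1{3\ell}.$$

Lemma 3.3 and (13) now give $\langle g_{j+1}-g_j,s\rangle\ge-\frac2j\|s\|^2$. By (12), $E_{j+1}-E_j\le(1-2j)\|s\|^2\le0$, which completes the induction.

Finally, (13) with $j=J$ gives $\|w_J\|\le d/(\delta J)\le\varepsilon d/(2R)$. □

**Lemma 3.5.** *Every search in Algorithm 3.2 ends. Let $\sigma=\operatorname{dist}(x,Q)$ for its last set $Q$. Then $S\subset Q$, all radii tried lie in $[\varepsilon\delta,\max\{\varepsilon\delta,3\sigma\}]$, and the search uses*

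$$O\Big(1+\ell^2\sigma^2+\frac{\ell\sigma}{\varepsilon}\log^2(2+\ell\sigma)\Big)\tag{14}$$

*evaluations of $F$. If $\ell$ is admissible for all radii tried, the search ends with a final pair.*

*Proof.* If the first trial fails, then $a=0$, $b=\varepsilon\delta$ and $d_b=b/4$, so the next trial is the closing one. Hence every radius satisfies $\varepsilon\delta\le R\le\max\{\varepsilon\delta,2a\}$ for the current $a$. The number $a$ never decreases, and Lemma 3.1(i) gives $S\subset Q$ and $2a\le3\operatorname{dist}(x,Q)\le3\operatorname{dist}(x,S)$. So the doubling of the radius stops, and the stated bounds hold.

Let $\bar R$ be the largest radius and $\chi=\bar R/\delta$. Each bisection halves $b^2-a^2$. It takes place only if $b^2-a^2>(12d_b)^2$, which forces $d_b=\delta$. Thus there are $O(\log(2+\chi))$ bisections, and the search ends.

A trial makes a look-ahead pass only if $\sqrt{R^2-a^2}>12d$. In that case $d=\delta$, and initially $\Delta\le\frac43\sqrt{R^2-a^2}$. There are $O(\log(2+\chi))$ passes, each with at most $1+\Delta^2/\delta^2+128R/(\varepsilon\delta)$ updates. Including the anchored phase, the trial uses

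$$O\Big(\frac{R^2-a^2}{\delta^2}+\frac{R}{\varepsilon\delta}\log(2+\chi)\Big)$$

evaluations. The radii increase geometrically during the doubling, and the numbers $R^2-a^2$ decrease geometrically during the bisection. The total is therefore $O(\chi^2+\chi\varepsilon^{-1}\log^2(2+\chi))$. Since $\chi\le\max\{\varepsilon,384\ell\sigma\}$, this proves (14).

Now assume admissibility. At the start of each trial,

$$\|p-\bar z(R)\|\le\sqrt{R^2-a^2}+2d=\Delta-2d.\tag{15}$$

This is clear for $a=0$ and follows from Lemma 3.1(ii) otherwise.

Suppose that a witness $(y,v)$ for $R$ exists. Then $\|y-\bar z(R)\|\le2d$, so $\|p-y\|\le\Delta$. By Lemma 3.2 the anchored phase starts within distance $18d$ of $\bar z(R)$, and by Lemma 3.4 the trial does not fail. Hence *a failed trial proves that no witness for its radius exists*.

If the closing trial is reached, an earlier trial has failed at its radius $b$. In the closing trial $\Delta\le16d$, so the look-ahead phase is skipped. By (15) and Lemma 3.4, a $b$-pair is returned. It cannot be a witness, so it is final. □

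We can now prove the main theorem.

**Theorem 3.1.** *Assume Conditions 3.1–3.4. Let $x_0\in C$, $\ell_0>0$, $x^*=P_Sx_0$ and $D=\|x_0-x^*\|$. Let $m>0$ be a lower bound for $\|F\|$ on $C\cap B[x_0,4D]$, and put*

$$\Lambda=\max\{\ell_0,L/m\},\qquad\kappa=2+\Lambda D.$$

*Then Algorithm 3.2 generates points $y_k\in C$ with $r(y_k)\le2^{-k}$, and both $\{x_k\}$ and $\{y_k\}$ converge strongly to $x^*$. The total number $N_k$ of evaluations of $F$ made until $y_k$ is obtained satisfies*

$$N_k=O\big(\kappa^2+2^k\kappa\log^2\kappa+\log(\Lambda/\ell_0)\big).\tag{16}$$

*Moreover, $2^{-k}N_k\to0$ for each fixed problem.*

*Proof.* We proceed in four steps.

**Step 1.** *The outer iterates.* We have $S\subset W_0=H$. If $S\subset W_k$, then $S\subset C\cap Q\cap W_k$ by Lemma 3.5. So the projection defining $x_{k+1}$ exists, and $S\subset W_{k+1}$.

Put $\sigma_k=\|x_{k+1}-x_k\|$. From $x^*,x_{k+1}\in W_k$ we obtain

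$$\|x_k-x_0\|^2+\|x_k-x^*\|^2\le D^2,\qquad\|x_k-x_0\|^2+\sigma_k^2\le\|x_{k+1}-x_0\|^2.\tag{17}$$

Hence $\sum_k\sigma_k^2\le D^2$. In Lemma 3.5 we have $\sigma\le D$ for every search, and $\sigma\le\sigma_k$ for the search that produces $y_k$.

**Step 2.** *The bound $\ell\le4\Lambda$.* Every radius is at most $\max\{\delta,3D\}$, and $\|x_k-x_0\|\le D$. Thus every point within distance $1/(2\ell)$ of $K_R$ is within distance $1/\ell$ of $C\cap B[x_0,4D]$.

If $\ell\ge2L/m$, then $\|F\|\ge m/2$ at all such points. There $A=P_{B[0,1]}\circ(2F/m)$, which is $\ell$-Lipschitz, so $\ell$ is admissible. By Lemma 3.5, $\ell$ is doubled only when $\ell<2L/m$. Therefore $\ell\le4\Lambda$, and at most $\log_2(4\Lambda/\ell_0)$ searches are unsuccessful. In particular every $y_k$ is produced, and $r(y_k)\le2^{-k}$.

**Step 3.** *The count.* The unsuccessful searches have distinct values $\ell=2^i\ell_0\le4\Lambda$. By (14), those made before $y_k$ is obtained together cost

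$$O\big(\log(4\Lambda/\ell_0)+\kappa^2+2^k\kappa\log^2\kappa\big).$$

The successful searches cost

$$O\Big(k+1+\Lambda^2\sum_{i\le k}\sigma_i^2+\Lambda\log^2\kappa\sum_{i\le k}2^i\sigma_i\Big).$$

Since $\sum_i\sigma_i^2\le D^2$, this proves (16). There are finitely many unsuccessful searches, and $\sigma_i\to0$ gives $2^{-k}\sum_{i\le k}2^i\sigma_i\to0$. Hence $2^{-k}N_k\to0$.

**Step 4.** *Strong convergence.* By Lemma 3.5,

$$\|y_k-x_k\|\le\max\{2^{-k}/(128\ell_0),\,3\sigma_k\}\to0.$$

Let $z\in C$ be the weak limit of a subsequence of $\{x_k\}$, and let $q\in C$. As in [18, Lemma 3.2], we perturb the test point: put $q_k=q+2^{-k}\|q-y_k\|Ay_k$. By (6), $\langle Ay_k,q_k-y_k\rangle\ge0$, so Lemma 2.1(i) gives $\langle Fq_k,q_k-y_k\rangle\ge0$. Since $q_k\to q$ strongly, $\langle Fq,q-z\rangle\ge0$. Thus $z\in S$.

By (17), $\|z-x_0\|\le D$, so $z=x^*$. Hence $x_k\rightharpoonup x^*$ and $\liminf_k\|x_k-x_0\|\ge D$. The first inequality in (17) now gives $x_k\to x^*$, and then $y_k\to x^*$. □

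We turn to lower bounds. A *deterministic method with $n$ evaluations* knows $C$ and starts from $x_0=0$. It chooses $q_1,\dots,q_n\in H$ and an output $q_{n+1}\in C$, each as a function of the values $Fq_i$ already received. Its computations with $C$ are unrestricted.

**Theorem 3.2.** *Let $H$ be infinite dimensional, $D\ge2$ and $0<\varepsilon<1/4$. Consider the problems in which $0\in C$, $S_D\cap B[0,D]\ne\emptyset$, and $F$ is quasimonotone, $2$-Lipschitz and sequentially weakly continuous, with $\|F\|\ge1$ on $H$. If a deterministic method with $n$ evaluations achieves $r(q_{n+1})\le\varepsilon$ on all of them, then*

$$n+1\ge\max\Big\{\frac{\sqrt2\,D}{\varepsilon},\ \frac{D^2}{16\log^2D}\Big\}.$$

*Proof.* Put $N=n+1$. We build operators from orthonormal vectors $f_1,\dots,f_N$, writing $y^j=\langle y,f_j\rangle$. Each operator depends continuously on these finitely many coordinates, so it is sequentially weakly continuous. Each also has the following property: if $y^j=\dots=y^N=0$, then $Fy$ does not depend on $f_{j+1},\dots,f_N$.

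We may therefore use a resisting oracle [13]. Once $q_j$ is announced, choose $f_j$ orthogonal to $f_1,\dots,f_{j-1}$ and to $q_1,\dots,q_j$. All answers are consistent with the final operator, and the output $y=q_N$ has $y^N=0$.

**Step 1.** *The first term.* We adapt the example of [16]. Fix a unit vector $f$, take all $f_j\perp f$, and let $C=\{y:\langle y,f\rangle\ge0\}$. With $y^0:=-y^N$ and $c=2D/\sqrt N$, put

$$Fy=f+My,\qquad My=\sum_{j=1}^N(y^j-y^{j-1})f_j-cf_1.$$

On the span of the $f_j$, the linear part of $M$ is the identity minus an isometry, and it vanishes on the orthogonal complement. So $F$ is monotone and $2$-Lipschitz, and $\|F\|\ge1$. The point $\frac c2\sum_jf_j$ is a solution of norm $D$.

If $y^N=0$, the coordinates of $My$ sum to $-c$, so $\|My\|\ge2D/N$. As $N_C(y)\subset\mathbb Rf$,

$$r(y)\ge\frac{\|My\|}{\sqrt{1+\|My\|^2}}\ge\frac1{\sqrt2}\min\Big\{1,\frac{2D}N\Big\}.$$

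Thus $N\ge\sqrt2D/\varepsilon$. In particular $N\ge2$.

**Step 2.** *A quasimonotone operator.* Put $t_0=0$, $t_N=1$ and

$$t_j=\min\Big\{1,\sum_{i\le j}e^{-y^i}\Big\}\quad(0<j<N).$$

Then $\pi_j=t_j-t_{j-1}$ defines a probability vector $\pi=\pi(y)$, with Euclidean norm $\|\pi\|\ge N^{-1/2}$. Define

$$Fy=-\frac1{\|\pi\|}\sum_{j=1}^N\pi_jf_j.$$

We have $\|F\|\equiv1$. If $y^j=0$, then $\pi_i=0$ for $i>j$, as the resisting oracle requires.

Let $J$ be the first index with $t_J=1$. Then $\pi_i=\alpha_i(y)e^{-y^i}$, where $\alpha(y)=(1,\dots,1,\alpha_J,0,\dots,0)$, and $\alpha_J\le1$ unless $J=N$. Any two vectors of this form are comparable coordinatewise. If $\alpha(y)\le\alpha(z)$, then

$$1=\sum_i\alpha_i(z)e^{-z^i}\ge\sum_i\pi_i(y)e^{y^i-z^i}\ge1-\sum_i\pi_i(y)(z^i-y^i),$$

so $\langle Fy,z-y\rangle\le0$. Hence, for any $y$ and $z$, the numbers $\langle Fy,z-y\rangle$ and $\langle Fz,y-z\rangle$ are not both positive. This is quasimonotonicity.

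As a map on $\mathbb R^N$, $\pi$ is locally Lipschitz. Outside the null set where some partial sum $\sum_{i\le j}e^{-y^i}$ equals $1$, the index $J$ is locally constant. There

$$\|\pi'(y)\xi\|^2=\sum_{i<J}\pi_i^2\xi_i^2+\Big(\sum_{i<J}\pi_i\xi_i\Big)^2\le2\|\pi\|^2\|\xi\|^2.$$

So the derivative of $\pi/\|\pi\|$ has norm at most $\sqrt2$ almost everywhere, and $F$ is $\sqrt2$-Lipschitz.

**Step 3.** *The second term.* Use this operator with $C=B[0,R]$, where $R=2\sqrt N\log N$. By Lemma 2.1(ii), $S_D\neq\emptyset$. If $y\in C$ and $y^N=0$, then $\pi_i\le e^{-y^i}$ for all $i$. Therefore

$$\sum_i\pi_iy^i\le\sum_{\pi_i>0}\pi_i\log\frac1{\pi_i}\le\log N,$$

and so $\langle Fy,y\rangle\ge-R/2$. For $q=-RFy\in C$ and any $v\in Fy+N_C(y)$,

$$R/2\le\langle Fy,y-q\rangle\le\langle v,y-q\rangle\le2R\|v\|.$$

Thus $r(y)\ge1/4>\varepsilon$. The problem must lie outside the stated class, which forces $2\sqrt N\log N>D$. Either $N>D^2$, or $\log N\le2\log D$. In both cases $N\ge D^2/(16\log^2D)$. □

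On the class of Theorem 3.2, Theorem 3.1 applies with $\ell_0=2$ and $\kappa\le2+2D$. The two bounds differ by a factor $O(\log^2D)$, uniformly in $\varepsilon$.

Finally, the scheme (3) does not satisfy such a bound. In [18, Theorem 3.1] one has $|\theta|+|\beta|<1$, and the steps are bounded by a number depending only on the parameters of the step rule.

**Proposition 3.1.** *Let $|\theta|+|\beta|<1$ and $0<\tau_n\le\bar\tau$. There is $c=c(\theta,\beta,\bar\tau)>0$ with the following property. For every small $\varepsilon>0$, there is a monotone affine problem in $\mathbb R^3$ with $L\le1$ and $D=m=1$ on which (3) has $r(y_n)>\varepsilon$ for all $n\le c\varepsilon^{-2}$.*

*Proof.* Take $H=\mathbb C\times\mathbb R$, $C=\mathbb C\times[0,\infty)$ and $F(\xi,t)=(i\omega\xi,1)$ with $\omega=4\varepsilon$. Start from $y_{-1}=y_0=y_1=(1,0)$, and fix the steps of this run. The first component of $y_n$ is $p_n(i\omega)$, where $p_{-1}=p_0=p_1=1$ and

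$$p_{n+1}(\zeta)=(1-\tau_n\zeta+\tau_n^2\zeta^2)\big(p_n+\theta(p_n-p_{n-1})+\beta(p_{n-1}-p_{n-2})\big)(\zeta).$$

Choose $\eta\in(0,1/2)$ so small that $\eta'=(|\theta|+|\beta|)\eta(1+\eta)$ satisfies $\eta'/(1-\eta')<\eta$. If $p_{n-1}/p_n$ and $p_{n-2}/p_{n-1}$ are within $\eta$ of $1$, then the last factor above is $p_n(1+w)$ with $|w|\le\eta'$. So, for a small $\rho>0$ depending only on $\theta,\beta,\bar\tau$, induction gives $p_n\ne0$ and $|p_{n-1}/p_n-1|\le\eta$ on $|\zeta|\le\rho$ for all $n$.

The function $\log(p_{n-1}/p_n)$ is holomorphic on this disc and bounded by $1$. It vanishes at $0$ and has real Taylor coefficients. By Cauchy's estimates, its real part at $i\omega$ is at most $2\omega^2/\rho^2$ when $\omega\le\rho/2$. Hence $|p_n(i\omega)|\ge1/e$ for $n\le\rho^2/(2\omega^2)$, and for these $n$ we have $r(y_n)\ge\omega/(e\sqrt2)>\varepsilon$. □

## 4. Conclusions

Under Conditions 3.1–3.4, which follow from the hypotheses of [18], the look-ahead extragradient method converges strongly. For $\kappa\ge6$ and $\varepsilon<1/4$, the dimension-free deterministic cost of reaching relative residual $\varepsilon$ is of order $\kappa^2+\kappa/\varepsilon$ evaluations of $F$, up to factors $\log^2\kappa$. The second term is already necessary for monotone problems, and the first acts as a threshold: order $\kappa^2/\log^2\kappa$ evaluations may be needed to bring the residual below $1/4$, while $O(\kappa^2)$ evaluations bring it down to $\kappa^{-1}\log^2\kappa$. We do not know whether the logarithms can be removed, or whether the same bound holds when $F$ may be evaluated only on $C$.
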